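# SHORT PROOFS OF SEQUENTIAL OPTIMALITY CONDITIONS FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Haeser, Secchin, and Silva proved that every local minimizer of a continuously differentiable mathematical program with complementarity constraints is approximately Mordukhovich stationary, without any constraint qualification. We prove their theorem, including its exact sign condition on the multipliers, using only compactness and the vanishing of the gradient at an interior minimizer. No slack variables, multiplier rule, or normal cones are needed. We also simplify the proof of their main algorithmic theorem: a feasible limit point of the safeguarded augmented Lagrangian method is approximately Clarke stationary if the infeasibility measure satisfies a generalized Kurdyka–Łojasiewicz inequality there. In that proof, one scalar inequality replaces the case analysis of the multipliers.

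**Key words.** mathematical programs with complementarity constraints, sequential optimality conditions, quadratic penalty, augmented Lagrangian methods

**AMS subject classifications.** 90C30, 90C33, 90C46, 65K05

## 1. Introduction

We consider the *mathematical program with complementarity constraints*

$$
\text{(MPCC)}\qquad
\begin{aligned}
\min_x\ & f(x)\\
\text{s.t. }& g(x)\le 0,\quad h(x)=0,\\
& G(x)\ge 0,\quad H(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i=1,\dots,m,
\end{aligned}
$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^s$, $h:\mathbb R^n\to\mathbb R^q$, and $G,H:\mathbb R^n\to\mathbb R^m$.

Andreani, Haeser, Secchin, and Silva [1] introduced approximate versions of weak, Clarke, and Mordukhovich stationarity for this problem, called AW-, AC-, and AM-stationarity. Their central theorem [1, Theorems 3.1 and 3.6] says that all three hold at every local minimizer. Their main algorithmic theorem [1, Theorem 5.1] says that feasible limit points of the safeguarded augmented Lagrangian method are AC-stationary under a generalized Kurdyka–Łojasiewicz (GKL) inequality. We give self-contained proofs of both, under the original hypotheses.

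The difficulty in the first theorem lies in the signs of the multipliers. The earlier arguments known to us obtain these signs from an auxiliary problem that has additional variables and still carries the complementarity constraint.

- The proof in [1] introduces $2m$ slack variables, invokes Guignard's constraint qualification and the KKT theorem, and then eliminates $3m$ auxiliary multipliers through two arguments by contradiction.
- The shortest earlier proof that we know is that of Mehlitz [8, Theorem 3.2], which covers much more general problems. It penalizes over the graph of a set-valued map and applies a normal cone optimality condition. To recover the MPCC statement, one must still compute a coderivative and the normal cone to the complementarity set.
- Ramos [9] used variational analysis to study the MPEC-AKKT condition, which is equivalent to AM-stationarity [1, subsection 3.2]. Earlier, Kanzow and Schwartz [6] combined penalization, slack variables, and normal cones to obtain enhanced Fritz John conditions.

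Harder [3] gave an elementary proof of a different statement, namely exact M-stationarity under a constraint qualification.

We instead minimize a penalty function of $x$ alone, and only afterwards label each complementary pair so that $G_i\le H_i$ at the minimizer. The minimizer is then a critical point of a smooth function, and the multipliers are

$$
\lambda_i^G=-\rho G_i,\qquad \lambda_i^H=\rho\max\{0,-H_i\}.
$$

The sign condition reduces to the observation that $H_i<0$ implies $G_i<0$.

The ingredients are classical. The localization on a ball is McShane's [7]. The penalty is the squared distance from the constraint values to their admissible set, whose decomposition into branches is familiar from algorithms [5, 10]. Replacing a minimum of functions by an active one is also standard. Our contribution is to combine these so that no optimality condition for a constrained problem is ever used.

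For the second theorem, we keep the multiplier estimates of [1] and the GKL estimate of Andreani, Martínez, and Svaiter [2]. Convergence to C-stationary points under MPCC-LICQ goes back to [4]. The proof in [1] separates bounded from unbounded multiplier estimates, extracts further subsequences, and examines the expanded product $\lambda_i^G\lambda_i^H$ case by case. We replace these steps by Lemma 4.1, an inequality that holds at every iterate.

Section 2 recalls the definitions. Section 3 treats local minimizers, section 4 treats the augmented Lagrangian method, and section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The vectors $z_+=\max\{0,z\}$ and $z_-=\max\{0,-z\}$ and the product $a*b$ are formed componentwise. The columns of $\nabla g(x)$ are the gradients $\nabla g_j(x)$.

## 2. Approximate stationarity for MPCCs

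For $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)\in\mathbb R^s_+\times\mathbb R^{q+2m}$, the MPCC-Lagrangian is

$$
\mathcal L(x,\lambda)=f(x)+(\lambda^g)^tg(x)+(\lambda^h)^th(x)-(\lambda^G)^tG(x)-(\lambda^H)^tH(x).
$$

**Definition 2.1** (see [1, Definitions 3.2 and 3.3]). *A feasible point $x^*$ is* AW-stationary *if there are sequences $\{x^k\}\subset\mathbb R^n$ and $\{\lambda^k\}\subset\mathbb R^s_+\times\mathbb R^{q+2m}$ such that*

$$
x^k\to x^*,\qquad \nabla_x\mathcal L(x^k,\lambda^k)\to0, \tag{2.1}
$$

*and, for all $i$ and $j$,*

$$
\min\{\lambda_j^{g,k},-g_j(x^k)\}\to0,\quad
\min\{|\lambda_i^{G,k}|,G_i(x^k)\}\to0,\quad
\min\{|\lambda_i^{H,k}|,H_i(x^k)\}\to0. \tag{2.2}
$$

*It is* AC-stationary *if the sequences can be chosen so that also, for all $i$,*

$$
\liminf_k\max\{\lambda_i^{G,k},-\lambda_i^{H,k}\}\ge0,\qquad
\liminf_k\max\{-\lambda_i^{G,k},\lambda_i^{H,k}\}\ge0. \tag{2.3}
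$$

*It is* AM-stationary *if they can be chosen to satisfy (2.1)–(2.3) and, for all $i$,*

$$
\liminf_k\max\{\lambda_i^{G,k},\lambda_i^{H,k}\}\ge0. \tag{2.4}
$$

In [1], the sign conditions are written as the lower limit of the minimum of these maxima, which is equivalent.

*Remark* 2.2. If $x^k\to x^*$, then (2.2) holds as soon as the multipliers of the constraints inactive at $x^*$ tend to zero. Active constraints need no attention, because $|\min\{u,v\}|\le|v|$ whenever $u\ge0$.

## 3. Sequential optimality conditions at local minimizers

The following statement contains [1, Theorems 3.1 and 3.6].

**Theorem 3.1.** *Every local minimizer $x^*$ of (MPCC) admits sequences $\{x^k\}\subset\mathbb R^n$ and $\{\lambda^k\}\subset\mathbb R^s_+\times\mathbb R^{q+2m}$ that satisfy (2.1), (2.2), and, for all $i$ and $k$,*

$$
\lambda_i^{G,k}\lambda_i^{H,k}=0\qquad\text{or}\qquad \lambda_i^{G,k},\lambda_i^{H,k}>0. \tag{3.1}
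$$

*In particular, $|\lambda_i^{G,k}|\lambda_i^{H,k}\ge0$ and $|\lambda_i^{H,k}|\lambda_i^{G,k}\ge0$ for all $i$ and $k$, and $x^*$ is AW-, AC-, and AM-stationary.*

*Proof.* Fix $k\ge 1$. Choose a closed ball $B$ centered at $x^*$, of positive radius at most $1/k$, such that $x^*$ minimizes $f$ over the feasible points of $B$. Take it so small that each of the inequalities

$$
g_j<0,\qquad G_i>(H_i)_+,\qquad H_i>(G_i)_+ \tag{3.2}
$$

that holds at $x^*$ holds throughout $B$. The continuous function

$$
P=\|g_+\|^2+\|h\|^2+\sum_{i=1}^m\min\left\{G_i^2+(H_i)_-^2,\ H_i^2+(G_i)_-^2\right\} \tag{3.3}
$$

is zero at feasible points and positive elsewhere. For $\rho>0$, put

$$
F_\rho(x)=f(x)+\tfrac12\|x-x^*\|^2+\tfrac\rho2P(x).
$$

The open sets $\{x\mid F_\rho(x)>f(x^*)\}$ increase with $\rho$. They cover the sphere $\partial B$, since a feasible point of $\partial B$ lies in all of them and an infeasible one lies in those with large $\rho$. By compactness, we can fix $\rho$ with $F_\rho>f(x^*)=F_\rho(x^*)$ on $\partial B$. Hence $F_\rho$ attains its minimum over $B$ at an interior point $x^k$.

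Everything so far is symmetric in $G_i$ and $H_i$. Exchanging their names where necessary, for this $k$ only, we may assume that

$$
G(x^k)\le H(x^k). \tag{3.4}
$$

In each minimum in (3.3), the first entry minus the second is $(G_i)_+^2-(H_i)_+^2$, which is nonpositive at $x^k$. Thus the continuously differentiable function

$$
Q=\|g_+\|^2+\|h\|^2+\|G\|^2+\|H_-\|^2
$$

satisfies $Q\ge P$ everywhere and $Q(x^k)=P(x^k)$. So $x^k$ also minimizes $f+\frac12\|\cdot-x^*\|^2+\frac\rho2Q$ over $B$, and the gradient of this function vanishes at $x^k$. That is,

$$
\nabla_x\mathcal L(x^k,\lambda^k)=x^*-x^k,
\qquad\text{where}\quad
\lambda^k=\rho\left(g(x^k)_+,\ h(x^k),\ -G(x^k),\ H(x^k)_-\right).
$$

The required properties follow from this formula.

- Since $\|x^k-x^*\|\le1/k$, (2.1) holds.
- By (3.2), $\lambda_j^{g,k}=0$ if $g_j(x^*)<0$, and $\lambda_i^{H,k}=0$ if $H_i(x^*)>0$. The case $G_i(x^*)>0$ is excluded by (3.2) and (3.4). So all constraints inactive at $x^*$ have zero multipliers, and (2.2) holds by Remark 2.2.
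- If $H_i(x^k)\ge0$, then $\lambda_i^{H,k}=0$. Otherwise $G_i(x^k)\le H_i(x^k)<0$, and both multipliers are positive. This is (3.1).

Restoring the original names preserves these properties. Finally, (3.1) makes every maximum in (2.3) and (2.4) nonnegative. ∎

*Remark* 3.2. The minimum in (3.3) cannot be replaced by a smooth penalty whose gradient always has the signs required by (3.1). Indeed, suppose that $p:\mathbb R^2\to\mathbb R_+$ is continuously differentiable and vanishes exactly on $\{(a,b)\ge0\mid ab=0\}$, and that $-\nabla p$ always has a zero entry or two positive entries. Since $p(0,1)<p(1,1)$, there is $t\in(0,1)$ with $\sigma=\partial_ap(t,1)>0$. Near any point where $\partial_ap>0$ we have $\partial_bp=0$, so $p$ and $\partial_ap$ are locally independent of $b$. The nonempty closed set $\{b\mid\partial_ap(t,b)=\sigma\}$ is therefore open, and so it contains $0$. This is impossible, because $p(\cdot,0)$ vanishes near $t$.

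## 4. Convergence of the augmented Lagrangian method

Collect the inequality constraints of (MPCC) as $c=(g,-G,-H,G*H)\le0$. For $\mu=(\mu^c,\mu^h)$ and $\rho>0$, the augmented Lagrangian and the infeasibility measure are

$$
\begin{aligned}
L_\rho(x,\mu)&=f(x)+\tfrac\rho2\left(\|(c(x)+\mu^c/\rho)_+\|^2+\|h(x)+\mu^h/\rho\|^2\right),\\
\Phi(x)&=\tfrac12\left(\|c(x)_+\|^2+\|h(x)\|^2\right).
\end{aligned}
$$

The function $\Phi$ is called $\Phi_{0,1}$ in [1]. It satisfies the *GKL inequality* at a feasible point $x^*$ if there is a function $\varphi$ with $\lim_{x\to x^*}\varphi(x)=0$ such that

$$
\Phi(x)\le\varphi(x)\|\nabla\Phi(x)\|\quad\text{for all } x \text{ near } x^*. \tag{4.1}
$$

Every run of ALGENCAN, as stated in [1, Algorithm 5.1], is a run of the following scheme.

**Algorithm 4.1.** Fix $M>0$, $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$, perform two steps.

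*Step* 1. Choose $\mu^k$ with $\mu^{c,k}\ge0$ and $\|\mu^k\|_\infty\le M$. Find $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\mu^k)\|\le\varepsilon_k$.

*Step* 2. Put $r_k=\|(h(x^k),\min\{-c(x^k),\mu^{c,k}/\rho_k\})\|_\infty$. Set $\rho_{k+1}=\rho_k$ if $k>1$ and $r_k\le\tau r_{k-1}$, and set $\rho_{k+1}=\gamma\rho_k$ otherwise.

The Clarke sign condition comes from the next bound, which does not depend on $\rho$.

**Lemma 4.1.** *Let $a,b\in\mathbb R$, $\rho>0$, and $\mu_0,\mu_1,\mu_2\in[0,M]$. Put*

$$
\nu=(\mu_0+\rho ab)_+,\qquad u=(\mu_1-\rho a)_+-\nu b,\qquad v=(\mu_2-\rho b)_+-\nu a.
$$

*Then $\max\{u,-v\}\ge-M(1+|a|)|b|$.*

*Proof.* We may assume that $u<0<v$. From $u<0$ we get $b>0$. From $v>0$ we get $a<0$ or $\rho b<M$. Either way $\rho ab\le M|a|$, so $u\ge-\nu b\ge-M(1+|a|)b$. ∎

We can now prove [1, Theorem 5.1].

**Theorem 4.2.** *Let $x^*$ be a feasible limit point of a sequence $\{x^k\}$ generated by Algorithm 4.1. If (4.1) holds, then $x^*$ is AC-stationary.*

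*Proof.* We take limits along a subsequence with $x^k\to x^*$, and functions without an argument are evaluated at $x^k$. Split $\eta^k=(\mu^{c,k}+\rho_kc)_+$ into $(\eta^{g,k},\eta^{G,k},\eta^{H,k},\eta^{0,k})$ according to the blocks of $c$, and set

$$
\lambda^k=\left(\eta^{g,k},\ \ \mu^{h,k}+\rho_kh,\ \ \eta^{G,k}-\eta^{0,k}*H,\ \ \eta^{H,k}-\eta^{0,k}*G\right).
$$

Then $\nabla_x\mathcal L(x^k,\lambda^k)=\nabla_xL_{\rho_k}(x^k,\mu^k)\to0$, which gives (2.1). In particular, the vectors

$$
\nabla c\,(\mu^{c,k}+\rho_kc)_++\nabla h\,(\mu^{h,k}+\rho_kh)
$$

are bounded. Replacing $\mu^k$ by $0$ changes each coefficient by at most $M$ and produces $\rho_k\nabla\Phi$. Hence $\rho_k\nabla\Phi$ is bounded, and (4.1) gives $\rho_k\Phi\to0$.

Next, if $c_j(x^*)<0$, then $\mu_j^{c,k}/\rho_k\to0$. This is clear if $\rho_k\to\infty$; otherwise Step 2 forces $r_k\to0$, which implies it. Thus $\eta_j^k=0$ for large $k$. This covers the inactive components of $g$. If $G_i(x^*)>0$, then $H_i\to0$ and, for large $k$,

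$$
|\lambda_i^{G,k}|=\eta_i^{0,k}|H_i|
\le M|H_i|+\frac{\rho_k(G_iH_i)_+^2}{G_i}
\le M|H_i|+\frac{2\rho_k\Phi}{G_i}\to0.
$$

Symmetrically, $\lambda_i^{H,k}\to0$ if $H_i(x^*)>0$. Remark 2.2 now gives (2.2).

Finally, consider the first inequality in (2.3). If $H_i(x^*)>0$, it follows from $\lambda_i^{H,k}\to0$. If $H_i(x^*)=0$, Lemma 4.1 with $a=G_i$ and $b=H_i$ gives

$$
\max\{\lambda_i^{G,k},-\lambda_i^{H,k}\}\ge-M(1+|G_i|)|H_i|\to0.
$$

The second inequality follows by symmetry. ∎

The GKL inequality was used only to control the multiplier of the inactive member of a complementary pair. It cannot simply be omitted.

*Example* 1. In $\mathbb R^2$, let $f(x)=-x_2$, $G(x)=1+x_2$, and $H(x)=\psi(x_1)$, where $\psi(0)=0$ and

$$
\psi(t)=t^2\left(1-\frac{\ln2}{\pi}\sin(2\pi\log_2|t|)\right),\qquad t\ne0.
$$

The function $\psi$ is continuously differentiable, with $\psi(2^{-k})=4^{-k}$ and $\psi'(2^{-k})=0$. Take $\rho_1=\gamma=16$, $\tau=1/8$, $\mu^k=0$, and $x^k=(2^{-k},0)$. Then $r_k=4^{-k}$, $\rho_k=16^k$, and

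$$
\nabla_xL_{\rho_k}(x^k,0)=\left(0,\,-1+\rho_k\psi(2^{-k})^2\right)=0.
$$

So this is a run of Algorithm 4.1, and it converges to the feasible point $(0,0)$. That point is not even AW-stationary: (2.1) requires $\lambda^{G,k}\to-1$, whereas (2.2) requires $\lambda^{G,k}\to0$.

## 5. Conclusions

In both theorems, the sign conditions can be read from explicit formulas for the multipliers. At a local minimizer, the Mordukhovich signs follow from ordering each complementary pair at a minimizer of the penalty function. For the augmented Lagrangian method, the Clarke signs at the biactive pairs of a feasible limit point follow from one scalar inequality, and the GKL inequality is needed only for the remaining pairs. The passage from approximate to exact stationarity under AM- or AC-regularity [1, Theorem 4.3] is a separate step, which we neither use nor reprove.
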